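\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\def \R {\mathbb{R}}
\def \cS {\mathcal{S}}
\def \cB {\mathcal{B}}
\def \cK {\mathcal{K}}
\def \cM {\mathcal{M}}
\def \cT {\mathcal{T}}
\def \cY {\mathcal{Y}}
\def \cZ {\mathcal{Z}}
\def \Xlu {X^{l,u}}
\def \Dlu {\Delta^{l,u}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\title{Multilinear Sets with Few Monomial Patterns\\ and Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\allowdisplaybreaks

\begin{abstract}
A cardinality constrained multilinear set records the binary points whose number of ones lies between two bounds, together with the values that given monomials take at these points. We call a vector of monomial values that occurs in this set a \emph{pattern}. For arbitrary monomials and arbitrary bounds, we prove that the convex hull has an extended formulation of size polynomial in the numbers of variables, monomials and patterns. It suffices to count patterns locally along a tree. The result therefore contains the case of logarithmic incidence treewidth, and it also applies to families that have no small formulation without the cardinality constraint. We further give an optimization algorithm that is polynomial in the same quantities (given the decomposition, in the local version) and that allows complemented variables in the monomials. As a by-product, the signatures of an arbitrary CNF formula can be listed in incremental polynomial time, with no bound on the clause size.
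\end{abstract}
\keywords{multilinear polytope, cardinality constraint, extended formulation, enumeration}

\section{Introduction}
A polynomial in $n$ binary variables becomes a linear function once each of its monomials is given a variable of its own. If the monomials have supports $S_1,\ldots,S_m\subseteq\{1,\ldots,n\}$, then minimizing the polynomial amounts to linear optimization over the \emph{multilinear set} \cite{dk17}
\begin{displaymath}
Y=\Big\{(\delta,x)\in\{0,1\}^{m+n}:\delta_i=\prod_{j\in S_i}x_j,~i=1,\ldots,m\Big\}.
\end{displaymath}
This problem is NP-hard, and the known descriptions of $\conv(Y)$ rely on structure in the sets $S_i$. Examples are two monomials \cite{cr17}, nested monomials \cite{ffm18} and certain acyclic hypergraphs \cite{dk18}. On the algorithmic side, Boros \cite{boros26} recently gave strongly polynomial algorithms for, among others, families that can be covered by a bounded number of nested families.

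Applications such as rule learning \cite{dgw18} also bound the number of nonzero variables. This leads to the \emph{cardinality constrained multilinear set} (CCMS)
\begin{displaymath}
X=\Big\{(\delta,x)\in Y: L\le\sum_{j=1}^n x_j\le U\Big\},
\end{displaymath}
whose quadratic case goes back to Mehrotra \cite{mehrotra97}. For nested monomials, $\conv(X)$ was described by Fischer, Fischer and McCormick \cite{ffm18} when $L=0$, and by Chen, Dash and G\"unl\"uk \cite{cdg20} in general. In \cite{cdg21}, the latter authors gave an extended formulation for two monomials, and proposed to apply it to the pairs of monomials of a general instance. Both of their papers are built around the projection of $X$ onto the $\delta$ variables. We call the points of this projection \emph{patterns}. It is shown in \cite{cdg20} that $\conv(X)$ has an extended formulation of polynomial size if there are polynomially many patterns and the sets $S_i$ are closed under nonempty intersection. The second hypothesis makes the points with a given pattern the solutions of a totally unimodular system. Without it, they are the solutions of a set covering system with a cardinality constraint.

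The broadest earlier result on the CCMS that we know is due to Capelli, Del Pia and Di Gregorio \cite{cdd23}. They obtain polynomial-size extended formulations and strongly polynomial algorithms when the hypergraph of the monomials is $\beta$-acyclic or has logarithmic incidence treewidth. Their method compiles $Y$ into a small circuit and then adds the cardinality constraint to the circuit. Such circuits are also available for instances of polynomial ps-width \cite{stv14,bcms15}. In this approach, $X$ is tractable because $Y$ already is.

In this paper we measure an instance by the patterns that its \emph{feasible} points actually have. Our main result (Theorem \ref{thm:main}) is that, for all monomials and all bounds $0\le L\le U\le n$, the polytope $\conv(X)$ has an extended formulation of size
\begin{displaymath}
O\big((n+m)^{12}N^6\big),
\end{displaymath}
where $N$ is the number of patterns. Thus the closure hypothesis in \cite{cdg20} can be dropped. The bound remains true when $N$ is replaced by a local count of patterns along a tree, which we call the \emph{width}. For example, given a tree decomposition of the incidence graph, one may take for $N$ the largest number of restrictions of points of $X$ to a single bag, however large the bags are. Nested families, a fixed number of monomials, logarithmic incidence treewidth and polynomial ps-width all give polynomial width. (We make no such claim for $\beta$-acyclic families.) The width is also polynomial whenever at most a constant number of monomials can equal one at the same time, although $\conv(Y)$ may then need formulations of size $2^{\Omega(\sqrt n)}$.

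The difficulty is that a partial solution can leave many more combinations of monomials open than any feasible point can realize, so a direct dynamic program may have exponentially many states. We prove a covering lemma which writes $X$ as the union of polynomially many sets, each obtained by fixing some variables to zero, on which this does not happen. The lemma also says something about arbitrary instances. For fixed $h$, it yields a single relaxation of polynomial size that implies every valid inequality among whose monomials at most $h$ can equal one at the same time (Theorem \ref{thm:special}). For $h=2$, this relaxation consists of the two-monomial hulls of \cite{cdg21}, imposed on polynomially many faces.

By a separate algebraic argument, we show that linear optimization over $X$ takes a number of operations polynomial in $n$, $m$ and $N$ (Theorem \ref{thm:opt}). Here the monomials may contain complemented variables, and in the local version the decomposition is part of the input. The first step is to list the patterns in incremental polynomial time (Theorem \ref{thm:list}). Without the cardinality constraint, this is the problem of listing the signatures of a CNF formula. B\'erczi et al.\ \cite{berczi21} solved it for clauses of bounded size, and for classes of formulas in which satisfiability is easy; see also \cite{cdov24}. To our knowledge, the general case was open.

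As in \cite{cdg20,cdg21}, we work with the variables $z_j=1-x_j$ and the bounds $l=n-U$ and $u=n-L$. A monomial then equals one exactly when its support misses the support of $z$.

Section \ref{sec:prelim} defines the width and proves the covering lemma. Section \ref{sec:special} treats monomials of which only a few can equal one together. Section \ref{sec:alg} contains the algorithms, and Section \ref{sec:general} proves the main result.

\section{Preliminaries}\label{sec:prelim}
Throughout, $I$ and $J$ are disjoint sets with $|I|=m\ge1$ and $|J|=n\ge 1$, and $l,u$ are integers with $0\le l\le u\le n$. A \emph{family} is a collection $\cS=\{S_i\}_{i\in I}$ of subsets of $J$, which may be empty or repeated. We identify a set $Z\subseteq J$ with its incidence vector $z$, and call it \emph{feasible} if $l\le|Z|\le u$. The monomial $i$ is \emph{active} at $Z$ if $S_i\cap Z=\emptyset$. Let $\delta(\cS,Z)\in\{0,1\}^I$ be the incidence vector of the active monomials. The CCMS and its set of patterns are
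\begin{displaymath}
\Xlu(\cS):=\big\{(\delta(\cS,Z),z):Z\text{ feasible}\big\},\qquad
\Dlu(\cS):=\big\{\delta(\cS,Z):Z\text{ feasible}\big\}.
\end{displaymath}
For $K\subseteq I$ we write $\cS_K:=\{S_i\}_{i\in K}$ and $\delta_K:=(\delta_i)_{i\in K}$.

The \emph{size} of an extended formulation is its number of inequalities. We use the following standard fact.

\begin{thm}[Balas \cite{balas79}]\label{thm:balas}
If each of $k$ nonempty polytopes has an extended formulation of size at most $s$, then the convex hull of their union has one of size at most $k(s+1)$.
\end{thm}

\subsection{Counting patterns along a tree}
Consider a rooted tree with leaf set $I\cup J$ in which every inner node has two children. For a node $t$, let $A_t\subseteq I\cup J$ be the set of leaves of the subtree rooted at $t$. The part of $S_i$ that $t$ separates from the leaf $i$ is
\begin{displaymath}
C_{t,i}:=\begin{cases}S_i\setminus A_t&\text{if }i\in A_t,\\ S_i\cap A_t&\text{if }i\notin A_t.\end{cases}
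\end{displaymath}

\begin{defn}\label{def:width}
A \emph{decomposition} of $\cS$ consists of such a tree and, for each node $t$, a family $\cB_t=\{B_{t,i}\}_{i\in I}$ with $C_{t,i}\subseteq B_{t,i}\subseteq S_i$ for all $i\in I$. Its \emph{width} (with respect to $l$ and $u$) is $\max_t|\Dlu(\cB_t)|$.
\end{defn}

Taking any tree and $\cB_t=\cS$ for all $t$ gives a decomposition of width $|\Dlu(\cS)|$. Hence every statement below about the width holds for the total number of patterns. At the other extreme, the choice $B_{t,i}=C_{t,i}$ gives width at most the square of the ps-width of the tree. That parameter was introduced by S\ae ther, Telle and Vatshelle \cite{stv14}, and Definition \ref{def:width} is modeled on it. The differences are that only feasible points are counted and that the sets $C_{t,i}$ may be enlarged.

The \emph{incidence graph} of $\cS$ has vertex set $I\cup J$, and an edge $ij$ whenever $j\in S_i$. Its vertices index the coordinates of $\Xlu(\cS)$.

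\begin{prop}\label{prop:bags}
Suppose the incidence graph has a tree decomposition in which the projection of $\Xlu(\cS)$ onto each bag has at most $N$ points. Then $\cS$ has a decomposition of width at most $N$. In particular, incidence treewidth $w$ gives width at most $2^{w+1}$.
\end{prop}
\begin{proof}
Root the tree decomposition. Attach each $v\in I\cup J$ as a new leaf to a node whose bag contains $v$, and give the leaf the same bag. Split nodes with more than two children, copying their bags. The result is still a tree decomposition. Let $V_t$ be the bag of $t$, and let $A_t$ be the set of new leaves in the subtree of $t$.

Suppose an edge has exactly one end in $A_t$. Its ends share a bag, so one of them occurs in bags both inside and outside the subtree of $t$, and therefore lies in $V_t$. It follows that $C_{t,i}\subseteq V_t$ for $i\notin V_t$. Put $B_{t,i}=S_i$ for $i\in V_t$, and $B_{t,i}=C_{t,i}$ otherwise. Then $\delta(\cB_t,Z)$ is determined by the coordinates of $(\delta(\cS,Z),z)$ in $V_t$. Finally, delete the nodes with $A_t=\emptyset$ and suppress the nodes with one child. This does not change the remaining sets $A_t$.
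\end{proof}

The next example shows that the cardinality constraint can be the only reason for tractability. Let $J$ and $\cS$ be the points and lines of the projective plane over the field with $q$ elements, so that $n=m=q^2+q+1$. Let $l=n-2q$ and $u=n$. Two lines cover $2q+1$ points, so at most one monomial is active at a feasible set, and $|\Dlu(\cS)|\le m+1$. Now drop the cardinality constraint. A nondegenerate conic has $q+1$ points, no three of them collinear. If we fix $z_j=0$ outside the conic, the lines give all products of two of the remaining variables. Thus a face of $\conv(X^{0,n}(\cS))$ maps affinely onto the Boolean quadric polytope in $q+1$ variables, and every extended formulation of $\conv(X^{0,n}(\cS))$ has size $2^{\Omega(\sqrt n)}$ by \cite{fmptw15}.

\subsection{A covering lemma}
A set with at least $l$ elements cannot lie inside a set with fewer than $l$ elements. The following lemma shows that, for any list of such small sets, this always has a witness in a family whose size is polynomial in the length of the list. The proof starts from the usual random hitting set. The way in which the possible hitting sets are counted is in the spirit of the encoding argument of Alweiss, Lovett, Wu and Zhang \cite{alwz21}.

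\begin{lem}\label{lem:cover}
Let $M_1,\ldots,M_r\subseteq J$ each have fewer than $l$ elements, where $r\ge0$. There is a collection $\cT$ of $O(n^3(r+1)^3)$ subsets of $J$ such that
\begin{enumerate}
\item[(i)] no member of $\cT$ is contained in any of $M_1,\ldots,M_r$;
\item[(ii)] every $Z\subseteq J$ with $|Z|\ge l$ contains a member of $\cT$.
\end{enumerate}
\end{lem}
\begin{proof}
If $r=0$, take $\cT=\{\emptyset\}$. Otherwise $l\ge1$. Enlarging the given sets only makes (i) stronger, so we assume that each has exactly $l-1$ elements. It suffices to obtain (ii) for $|Z|=l$. Call a set \emph{free} if it is contained in none of $M_1,\ldots,M_r$.

For $a\in\{1,\ldots,r\}$ and $d\in\{1,\ldots,l\}$, we define a random \emph{trial} of type $(a,d)$. Let $p\in(0,1)$ satisfy
\begin{displaymath}
(1-p)^d=\frac1{2r},
\end{displaymath}
and let $W$ contain each element of $J$ independently with probability $p$. The trial outputs all free sets of the form $V\cup\{j\}$, where $j\in J$ and
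\begin{equation}\label{eq:between}
W\cap M_a\subseteq V\subseteq W\cap M_b\qquad\text{for some }b\in\{1,\ldots,r\}.
\end{equation}

We first bound the size of the output. Fix $b$, and let $e=|M_a\setminus M_b|=|M_b\setminus M_a|$. If $W$ meets $M_a\setminus M_b$, then no $V$ satisfies \eqref{eq:between} for this $b$. Otherwise exactly $2^{|W\cap(M_b\setminus M_a)|}$ sets do. Since $M_a\setminus M_b$ and $M_b\setminus M_a$ are disjoint, the expected number of such sets is
\begin{displaymath}
(1-p)^e(1+p)^e\le1.
\end{displaymath}
Hence a trial outputs at most $nr$ sets in expectation.

Next fix $Z$ with $|Z|=l$. Choose $a$ to minimize $|Z\setminus M_a|$, and let $d$ be the minimum. Then $1\le d\le l$ and $|M_a\setminus Z|=d-1$. In a trial of type $(a,d)$, consider the events
\begin{displaymath}
E_1:~W\cap(M_a\setminus Z)=\emptyset,\qquad\qquad E_2:~W\cap Z\text{ is free}.
\end{displaymath}
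The probability of $E_1$ is $(1-p)^{d-1}\ge1/(2r)$. The event $E_2$ fails only if $W$ misses one of the $r$ sets $Z\setminus M_b$. Each of them has at least $d$ elements, so $E_2$ has probability at least $1/2$. The two events are independent, because $E_1$ depends on $W\setminus Z$ and $E_2$ on $W\cap Z$.

Suppose both events occur. Then $W\cap M_a\subseteq W\cap Z$, where the first set is not free and the second is. Add the elements of $W\cap Z$ to $W\cap M_a$ one at a time, and let $V\cup\{j\}$ be the first free set obtained, with $j$ the last element added. As $V$ is not free, it satisfies \eqref{eq:between}. So, with probability at least $1/(4r)$, the trial outputs a subset of $Z$.

Now run $4r(n+2)$ independent trials of each of the at most $nr$ types, and let $\cT$ consist of all outputs. Property (i) always holds. Property (ii) fails with probability at most $2^n\exp(-n-2)<1/4$. The expected size of $\cT$ is at most $4n^2(n+2)r^3$. By Markov's inequality, with probability at least $1/2$ both (ii) and $|\cT|\le16n^2(n+2)r^3$ hold.
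\end{proof}

\section{Special case: at most $h$ active monomials}\label{sec:special}
Let $h\ge1$ be an integer. We call $K\subseteq I$ \emph{$h$-exclusive} if any $h+1$ of the sets in $\cS_K$ together cover more than $n-l$ elements. Equivalently, at most $h$ monomials of $K$ are active at any feasible set. Such a set $K$ can be arbitrarily large, and one instance can have exponentially many of them.

The relaxation given by all subfamilies of at most $h$ monomials is the polytope
\begin{displaymath}
R_h:=\Big\{(\delta,z)\in\R^{m+n}:(\delta_K,z)\in\conv(\Xlu(\cS_K))\text{ for all }K\subseteq I\text{ with }|K|\le h\Big\}.
\end{displaymath}
For $h=2$, this is the relaxation suggested in \cite{cdg21}. We show that one disjunction of polynomial size makes it exact on all $h$-exclusive sets at once.

\begin{thm}\label{thm:special}
For every family $\cS$ and every $h\ge1$, there is a collection $\cT$ of $O(n^3(m+1)^{3h+3})$ subsets of $J$ such that
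\begin{displaymath}
P_h:=\conv\Big(\bigcup_{T\in\cT}\big\{(\delta,z)\in R_h:z_j=1\text{ for }j\in T\big\}\Big)
\end{displaymath}
has the following properties.
\begin{enumerate}
\item[(i)] It contains $\Xlu(\cS)$ and has an extended formulation of size $O(2^hn^5(m+1)^{4h+3})$.
\item[(ii)] For every $h$-exclusive $K\subseteq I$, its projection onto $(\delta_K,z)$ equals $\conv(\Xlu(\cS_K))$.
\end{enumerate}
In particular, $P_h=\conv(\Xlu(\cS))$ if $I$ is $h$-exclusive.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:cover} to those sets $J\setminus\bigcup_{i\in K}S_i$ with $1\le|K|\le h+1$ that have fewer than $l$ elements. There are fewer than $(m+1)^{h+1}$ of them, which gives the bound on $|\cT|$. Every feasible set contains a member of $\cT$, so $\Xlu(\cS)\subseteq P_h$.

For $|K|\le h$, the points of $\Xlu(\cS_K)$ correspond to the source--sink paths of an acyclic digraph with $O(2^hn^2)$ arcs. A node records how many variables have been set, how many of them equal one, and which sets of $\cS_K$ contain such a variable. The coordinates $(\delta_K,z)$ are linear functions of the arcs used, so unit flows give an extended formulation of $\conv(\Xlu(\cS_K))$. Hence $R_h$ and its faces have formulations of size $O(2^hn^2(m+1)^h)$, and (i) follows from Theorem \ref{thm:balas}.

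For (ii), let $K$ be $h$-exclusive, let $T\in\cT$, and let $(\delta,z)\in R_h$ satisfy $z_j=1$ for $j\in T$. We must show that $(\delta_K,z)\in\conv(\Xlu(\cS_K))$. Put $K'=\{i\in K:S_i\cap T=\emptyset\}$. If $K'$ had $h+1$ elements or more, then $T$ would lie in one of the sets to which the lemma was applied. Thus $|K'|\le h$, and $(\delta_{K'},z)$ is a convex combination of points of $\Xlu(\cS_{K'})$. Each feasible set $Z$ with positive weight in this combination contains $T$. So no monomial $i\in K\setminus K'$ is active at $Z$. For such $i$ we also have $\delta_i=0$, because $0\le\delta_i\le1-z_j$ holds on $R_h$ for $j\in S_i\cap T$. The same convex combination therefore represents $(\delta_K,z)$.
\end{proof}

\begin{rmk}
Join two monomials $i,k$ by an edge if $|S_i\cup S_k|>n-l$. For $T\in\cT$, the monomials that miss $T$ form a stable set of this conflict graph, and all other $\delta_i$ vanish on the face of $R_h$ given by $T$. Hence $P_h$ also satisfies every inequality that is valid for the stable set polytope of the conflict graph.
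\end{rmk}

The exponent in Theorem \ref{thm:special} has to grow with $h$. Let $\cS$ be the edge set of a graph, and let $l=n-k$ and $u=n$, where $k\ge2$. Then $I$ is $\binom k2$-exclusive, and the face $\delta=0$ is affinely isomorphic to the convex hull of the stable sets of size at most $k$. Gajarsk\'y, Hlin\v en\'y and Tiwary \cite{ght18} proved that these polytopes do not have extended formulations of size $f(k)\,n^{O(1)}$ for any function $f$.

\section{Listing patterns and separating valid inequalities}\label{sec:alg}
In this section only, monomials may contain both variables and their complements. In a \emph{signed family}, each set $S_i$ carries a vector $\sigma_i\in\{0,1\}^{S_i}$, and monomial $i$ is active at $z$ if $z$ agrees with $\sigma_i$ on $S_i$. Ordinary families have $\sigma_i=0$. A subset of $S_i$ inherits the restriction of $\sigma_i$. With this convention, the definitions of $\Xlu(\cS)$, patterns, decompositions and width apply without change.

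\subsection{Listing the patterns}
For a signed family it is NP-complete to decide whether the zero vector is a pattern, as this is the satisfiability problem. We therefore do not test candidates one by one. Instead, we compute a polynomial that vanishes exactly on the patterns found so far. For $K\subseteq I$, let $\mu_K(\delta):=\prod_{i\in K}\delta_i$. The first part of the next lemma is a version of the algorithm of M\"oller and Buchberger \cite{mb82}.

\begin{lem}\label{lem:basis}
Given a nonempty set $D\subseteq\{0,1\}^I$, the following can be computed in time polynomial in $m$ and $|D|$:
\begin{enumerate}
\item[(i)] a collection $\cK$ of $|D|$ subsets of $I$ such that the functions $\mu_K$, $K\in\cK$, form a basis of the space of real functions on $D$;
\item[(ii)] a rational linear combination $G$ of functions $\mu_K$, $K\subseteq I$, that is zero on $D$ and positive on $\{0,1\}^I\setminus D$.
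\end{enumerate}
\end{lem}
\begin{proof}
We use one observation twice. Suppose a linear space of functions on a set of binary points contains the constant $1$ and is closed under multiplication by every coordinate. Then it contains all polynomials, and hence all functions on that set.

Start with $\cK=\{\emptyset\}$. As long as there are $K\in\cK$ and $i\in I$ such that $\mu_{K\cup\{i\}}$, restricted to $D$, is not in the span of the functions chosen so far, add $K\cup\{i\}$ to $\cK$. The chosen functions stay linearly independent, so there are fewer than $|D|$ additions. Since $\delta_i\mu_K=\mu_{K\cup\{i\}}$ on binary points, the observation gives (i).

For $K\in\cK$ and $i\in I$, Gaussian elimination now gives rational numbers $\theta_{K,i,K'}$ of polynomial encoding length such that
\begin{displaymath}
g_{K,i}:=\mu_{K\cup\{i\}}-\sum_{K'\in\cK}\theta_{K,i,K'}\,\mu_{K'}
\end{displaymath}
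vanishes on $D$. Let $G=\sum_{K\in\cK}\sum_{i\in I}g_{K,i}^2$, expanded by the rule $\mu_K\mu_{K'}=\mu_{K\cup K'}$. It has $O(m|D|^3)$ terms, is nonnegative on binary points, and vanishes on $D$. Suppose it also vanishes at a binary point $\bar\delta\notin D$. Then all $g_{K,i}$ vanish on $D\cup\{\bar\delta\}$. By the observation, the $|D|$ functions $\mu_K$, $K\in\cK$, span all functions on a set of $|D|+1$ points, which is impossible.
\end{proof}

We sum $G$ over all feasible points by counting the points in intersections of subcubes, as in Iwama's satisfiability test \cite{iwama89}.

\begin{thm}\label{thm:list}
Let $\cS$ be a signed family and let $D\subseteq\Dlu(\cS)$. In time polynomial in $n$, $m$ and $|D|$, one can either find a feasible $z$ whose pattern is not in $D$, or conclude that $D=\Dlu(\cS)$. Consequently, $\Dlu(\cS)$ can be listed in incremental polynomial time.
\end{thm}
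\begin{proof}
If $D=\emptyset$, any feasible $z$ will do. Otherwise compute $G$ as in Lemma \ref{lem:basis}. For an assignment $\rho$ of values to some of the variables $z_j$, let $\Gamma(\rho)$ be the sum of $G(\delta(\cS,z))$ over the feasible $z$ that extend $\rho$.

We can compute $\Gamma(\rho)$ term by term. The sum of $\mu_K(\delta(\cS,z))$ over these $z$ is zero if the assignments $\rho$ and $\sigma_i$, $i\in K$, disagree on some variable. Otherwise, suppose that together they fix $a$ variables, $b$ of them to one. Then the sum equals
\begin{displaymath}
\sum_{k=l}^u\binom{n-a}{k-b}.
\end{displaymath}

By Lemma \ref{lem:basis}(ii), $\Gamma(\rho)>0$ if and only if $\rho$ extends to a feasible point whose pattern is not in $D$. If $\Gamma$ is zero for the empty assignment, then $D=\Dlu(\cS)$. If not, we fix the variables one at a time, keeping $\Gamma$ positive, and obtain the required point.
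\end{proof}

A \emph{signature} of a CNF formula is the vector of truth values of its clauses under some assignment \cite{berczi21}. A clause that is not a tautology is false exactly when a certain signed monomial is active. Taking $l=0$ and $u=n$, we obtain the following.

\begin{cor}
The signatures of an arbitrary CNF formula can be listed in incremental polynomial time.
\end{cor}

\subsection{Optimization and separation}
A list of the patterns does not yet solve the optimization problem, since the objective also involves $z$. We use the basis from Lemma \ref{lem:basis} to discard partial solutions. The idea of keeping a cheapest basis of partial solutions is the rank-based approach of Bodlaender, Cygan, Kratsch and Nederlof \cite{bckn15}.

\begin{thm}\label{thm:opt}
Given a signed family $\cS$ and a decomposition of width $N$, a linear function can be minimized over $\Xlu(\cS)$ with a number of operations polynomial in $n$, $m$ and $N$. The objective coefficients are only added and compared, and all other numbers have encoding length polynomial in $n$, $m$ and $N$. In particular, this holds with $N=|\Dlu(\cS)|$ when no decomposition is given.
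\end{thm}
\begin{proof}
Write the objective as $f(z)=c^Tz+\gamma^T\delta(\cS,z)$. Fix a node $t$, let $J_t=J\cap A_t$, and split $z=(y,y')$ with $y\in\{0,1\}^{J_t}$ and $y'\in\{0,1\}^{J\setminus J_t}$. Abbreviate $\pi(y,y'):=\delta(\cB_t,z)$. Compute $D=\Dlu(\cB_t)$ by Theorem \ref{thm:list}, and a collection $\cK$ for $D$ by Lemma \ref{lem:basis}(i). Both have at most $N$ elements.

First, the objective splits once $\pi(y,y')$ is known. Indeed, monomial $i$ is active if and only if $\pi_i(y,y')=1$ and $z$ agrees with $\sigma_i$ on $S_i\setminus B_{t,i}$. The latter set lies in $J_t$ if $i\in A_t$, and in $J\setminus J_t$ otherwise. For $\bar\pi\in D$, let $f_{\bar\pi}(y)$ be $\sum_{j\in J_t}c_jy_j$ plus the sum of $\gamma_i$ over those $i\in I\cap A_t$ for which $\bar\pi_i=1$ and $y$ agrees with $\sigma_i$ on $S_i\setminus B_{t,i}$. Define $f'_{\bar\pi}(y')$ in the same way from the variables and monomials outside $A_t$. Then
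\begin{equation}\label{eq:split}
f(y,y')=f_{\bar\pi}(y)+f'_{\bar\pi}(y')\qquad\text{whenever }\pi(y,y')=\bar\pi.
\end{equation}

Second, the condition in \eqref{eq:split} has small rank. For $K\in\cK$, let $\phi_K(y)\in\{0,1\}$ indicate that $y$ agrees with $\sigma_i$ on $B_{t,i}\cap J_t$ for all $i\in K$. Let $\phi'_K(y')$ indicate the same for $y'$ on $B_{t,i}\setminus J_t$. Then $\mu_K(\pi(y,y'))=\phi_K(y)\phi'_K(y')$. Expanding the indicator function of $\bar\pi\in D$ in our basis, we obtain numbers $\theta_{\bar\pi,K}$ with
\begin{equation}\label{eq:rank}
\mathbf 1[\pi(y,y')=\bar\pi]=\sum_{K\in\cK}\theta_{\bar\pi,K}\,\phi_K(y)\,\phi'_K(y')\qquad\text{for all feasible }(y,y').
\end{equation}

Let $\phi(y)=(\phi_K(y))_{K\in\cK}$. We \emph{reduce} a set $\cY\subseteq\{0,1\}^{J_t}$ as follows. For each $\bar\pi\in D$ and $k\in\{0,\ldots,n\}$, scan the members of $\cY$ with exactly $k$ ones in nondecreasing order of $f_{\bar\pi}$. Mark $y$ if $\phi(y)$ is not in the span of the vectors $\phi$ of the members scanned before it. The reduced set consists of the members marked in at least one scan. It has at most $(n+1)N^2$ elements.

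We claim that, if $y\in\cY$ and $(y,y')$ is feasible, then the reduced set contains some $\bar y$ such that $(\bar y,y')$ is feasible and $f(\bar y,y')\le f(y,y')$. Let $\bar\pi=\pi(y,y')$, and let $k$ be the number of ones of $y$. In the scan for $(\bar\pi,k)$, we have $\phi(y)=\sum_s\nu_s\phi(y^s)$ for some numbers $\nu_s$ and marked vectors $y^s$ with $f_{\bar\pi}(y^s)\le f_{\bar\pi}(y)$. Each $y^s$ has $k$ ones, so each $(y^s,y')$ is feasible. By \eqref{eq:rank},
\begin{displaymath}
1=\sum_s\nu_s\,\mathbf 1[\pi(y^s,y')=\bar\pi].
\end{displaymath}
Hence $\pi(y^s,y')=\bar\pi$ for some $s$, and the claim follows from \eqref{eq:split}.

The algorithm computes sets $\cY_t\subseteq\{0,1\}^{J_t}$ from the leaves upward. At a leaf, $|J_t|\le1$ and we take all of $\{0,1\}^{J_t}$. At a node $t$ with children $t_1,t_2$, we reduce $\cY_{t_1}\times\cY_{t_2}$. By induction, the $J_t$-part of any feasible point can be replaced by a member of $\cY_t$ without losing feasibility or increasing $f$. For the inductive step, replace the $J_{t_1}$-part, then the $J_{t_2}$-part, and then apply the claim. So the best feasible member of the set computed at the root is optimal. The tree has fewer than $2(n+m)$ nodes, and each reduction consists of sorting and Gaussian elimination on polynomially many binary vectors.
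\end{proof}

For $0/1$ polytopes, separation reduces to linear optimization in polynomial time \cite{gls88}. Under the assumptions of Theorem \ref{thm:opt}, we can therefore decide whether a rational point lies in $\conv(\Xlu(\cS))$, and find a violated valid inequality if it does not, in time polynomial in $N$ and the input size.

\section{General case}\label{sec:general}
We return to ordinary families and prove the main result. A set $V$ with fewer than $l$ elements, such as a part of a feasible set, can have a vector $\delta(\cB,V)$ that is not a pattern. The next lemma confines all such sets to a short list of small sets. The covering lemma will then let us avoid that list.

\begin{lem}\label{lem:small}
Let $\cB=\{B_i\}_{i\in I}$ be a family. There is a collection $\cM$ of at most $m|\Dlu(\cB)|$ subsets of $J$, each with fewer than $l$ elements, with the following property. If $V\subseteq J$ has at most $u$ elements and is contained in no member of $\cM$, then $\delta(\cB,V)\in\Dlu(\cB)$.
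\end{lem}
\begin{proof}
For $\delta\in\{0,1\}^I$, let $F(\delta):=J\setminus\bigcup_{i:\delta_i=1}B_i$. Let $\cM$ consist of those sets $F(\delta)\setminus B_i$, with $\delta\in\Dlu(\cB)$ and $i\in I$, that have fewer than $l$ elements.

For $V\subseteq J$, write $\overline V:=F(\delta(\cB,V))$. Then $V\subseteq\overline V$, and $\delta(\cB,Z)=\delta(\cB,V)$ whenever $V\subseteq Z\subseteq\overline V$. If $|V|\le u$ and $|\overline V|\ge l$, one such $Z$ is feasible, so $\delta(\cB,V)\in\Dlu(\cB)$. It remains to show that every $V$ with $|\overline V|<l$ lies in a member of $\cM$.

Such a $V$ has fewer than $l$ elements, so it is contained in a feasible set. Choose a feasible $Z\supseteq V$ with $|\overline Z|$ as small as possible. Since $|\overline Z|\ge l>|\overline V|$, some element of $\overline Z$ is not in $\overline V$. Hence there is an $i\in I$ such that $B_i$ meets $\overline Z$ and misses $V$. Put $M=\overline Z\setminus B_i$, so that $V\subseteq M\subsetneq\overline Z$.

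Suppose $|M|\ge l$, and choose $Z'$ with $V\subseteq Z'\subseteq M$ and $|Z'|=l$. The set $Z'$ misses $B_i$, and it misses every set of $\cB$ that $Z$ misses. Thus $\overline{Z'}\subseteq M$, contrary to the choice of $Z$. Therefore $|M|<l$, and $M\in\cM$.
\end{proof}

Fix a decomposition of $\cS$ of width $N$. Apply Lemma \ref{lem:small} to each family $\cB_t$. This gives fewer than $2(n+m)mN$ sets in total. Apply Lemma \ref{lem:cover} to all of them together, and call the resulting collection $\cT$. Then
\begin{equation}\label{eq:Tsize}
|\cT|=O\big((n+m)^9N^3\big).
\end{equation}
For $T\in\cT$, let $\cZ_T$ be the collection of feasible sets that contain $T$. We discard $T$ if $\cZ_T$ is empty. Every feasible set belongs to some $\cZ_T$. Only the monomials in $I_T:=\{i\in I:S_i\cap T=\emptyset\}$ can be active at a member of $\cZ_T$.

On each $\cZ_T$ we use the states of the dynamic program in \cite{stv14}, together with a counter. For fixed $T$, the \emph{label} of $Z\in\cZ_T$ at a node $t$ is $\lambda_t(Z)=(\alpha_t,\beta_t,k_t)$, where
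\begin{align*}
\alpha_t&=\{i\in I_T\setminus A_t:S_i\text{ meets }Z\cap A_t\},\\
\beta_t&=\{i\in I_T\cap A_t:S_i\text{ meets }Z\setminus A_t\},\\
k_t&=|Z\cap A_t|.
\end{align*}
If $t$ has children $t_1$ and $t_2$, then $A_t$ is the disjoint union of $A_{t_1}$ and $A_{t_2}$, and so
\begin{align}
\alpha_t&=(\alpha_{t_1}\cup\alpha_{t_2})\setminus A_t,&k_t&=k_{t_1}+k_{t_2},\label{eq:up}\\
\beta_{t_1}&=(\alpha_{t_2}\cup\beta_t)\cap A_{t_1},&\beta_{t_2}&=(\alpha_{t_1}\cup\beta_t)\cap A_{t_2}.\label{eq:down}
\end{align}
The labels at the leaves determine the point of $\Xlu(\cS)$. Namely, $z_j=k_j$ for $j\in J$, and $\delta_i=1$ if and only if $i\in I_T$ and $\beta_i=\emptyset$. For an inner node $t$, define
\begin{displaymath}
\Omega^T_t:=\big\{(\lambda_t(Z),\lambda_{t_1}(Z),\lambda_{t_2}(Z)):Z\in\cZ_T\big\}.
\end{displaymath}

\begin{lem}\label{lem:labels}
The following hold for every $T\in\cT$.
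\begin{enumerate}
\item[(i)] For every inner node $t$, we have $|\Omega^T_t|\le(n+1)^2N^3$.
\item[(ii)] Suppose a label $\lambda_t$ is assigned to every node so that $(\lambda_t,\lambda_{t_1},\lambda_{t_2})\in\Omega^T_t$ for all inner nodes $t$. Then there is a set $Z\in\cZ_T$ with $\lambda_t=\lambda_t(Z)$ for all $t$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t$ be any node and let $Z\in\cZ_T$. The set $V=T\cup(Z\cap A_t)$ is contained in $Z$, so $|V|\le u$. It contains $T$, so it lies in none of the sets that Lemma \ref{lem:small} provides for $\cB_t$. Hence $\delta(\cB_t,V)$ is one of the at most $N$ vectors in $\Dlu(\cB_t)$. For $i\in I_T\setminus A_t$, we have $S_i\cap A_t\subseteq B_{t,i}\subseteq S_i$ and $S_i\cap T=\emptyset$, and therefore
\begin{displaymath}
B_{t,i}\cap V=S_i\cap Z\cap A_t.
\end{displaymath}
Thus $\delta(\cB_t,V)$ determines $\alpha_t$, which consequently takes at most $N$ values on $\cZ_T$.

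The same argument applies to $V'=T\cup(Z\setminus A_t)$. For $i\in I_T\cap A_t$ we have $B_{t,i}\cap V'=S_i\cap(Z\setminus A_t)$, so $\beta_t$ takes at most $N$ values. By \eqref{eq:up} and \eqref{eq:down}, a member of $\Omega_t^T$ is determined by $\alpha_{t_1},\alpha_{t_2},\beta_t,k_{t_1},k_{t_2}$. This proves (i).

For (ii), note that each assigned label is the label of some member of $\cZ_T$ at that node, and that the assigned labels satisfy \eqref{eq:up} and \eqref{eq:down}. Let $Z=\{j\in J:k_j=1\}$. Then $T\subseteq Z$. At a leaf $j\in J$, the set $\alpha_j$ is determined by $k_j$. At a leaf $i\in I$, we always have $\alpha_i=\emptyset$ and $k_i=0$. So the components $\alpha$ and $k$ agree with those of $Z$ at the leaves, and by \eqref{eq:up} they agree at all nodes. The label of the root has $l\le k\le u$ and $\beta=\emptyset$. The first fact shows that $Z$ is feasible. The second, together with \eqref{eq:down}, shows that the components $\beta$ also agree with those of $Z$ at all nodes.
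\end{proof}

It remains to write these dynamic programs as one linear system, which we do in the manner of Martin, Rardin and Campbell \cite{mrc90}. Let $o$ be the root, and let $t^+$ be the parent of a node $t\ne o$. For $\omega\in\Omega_t^T$ and $v\in\{t,t_1,t_2\}$, let $\omega(v)$ be the label that $\omega$ gives to $v$. We introduce a variable $w^T_{t,\omega}$ for every $T\in\cT$, inner node $t$ and $\omega\in\Omega^T_t$, and impose
\begin{align}
w\ge0,\qquad\sum_{T\in\cT}\sum_{\omega\in\Omega^T_o}w^T_{o,\omega}&=1,\label{lp:root}\\
\sum_{\omega\in\Omega^T_{t^+}:\,\omega(t)=\lambda}w^T_{t^+,\omega}&=\sum_{\omega\in\Omega^T_t:\,\omega(t)=\lambda}w^T_{t,\omega},&&T\in\cT,\ t\ne o\text{ inner},\ \lambda\text{ a label},\label{lp:flow}\\
\sum_{T\in\cT}~\sum_{\omega\in\Omega^T_{j^+}:\,\omega(j)\text{ has }k=1}w^T_{j^+,\omega}&=z_j,&&j\in J,\label{lp:z}\\
\sum_{T\in\cT:\,i\in I_T}~\sum_{\omega\in\Omega^T_{i^+}:\,\omega(i)\text{ has }\beta=\emptyset}w^T_{i^+,\omega}&=\delta_i,&&i\in I.\label{lp:delta}
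\end{align}

\begin{thm}\label{thm:main}
Let $0\le l\le u\le n$, and let $\cS$ be a family of $m$ subsets of $J$ that has a decomposition of width $N$. Then \eqref{lp:root}--\eqref{lp:delta} is an extended formulation of $\conv(\Xlu(\cS))$ of size $O((n+m)^{12}N^6)$. In particular, every family has a formulation of this size with $N=|\Dlu(\cS)|$.
\end{thm}
\begin{proof}
The only inequalities are $w\ge0$. The tree has $n+m-1$ inner nodes, so the bound on the size follows from \eqref{eq:Tsize} and Lemma \ref{lem:labels}(i).

Let $Z$ be feasible, and choose $T\in\cT$ with $T\subseteq Z$. At each inner node $t$, set $w^T_{t,\omega}=1$ for the triple $\omega$ given by $Z$. Set all other $w$ variables to zero. This solves the system for the point $(\delta(\cS,Z),z)$, so the projection contains $\conv(\Xlu(\cS))$.

Conversely, let $(\delta,z,w)$ be a solution. We construct a random labeling from the root downward. First draw a pair $(T,\omega)$ with probability $w^T_{o,\omega}$. This labels the root and its children. When an inner node $t\ne o$ has received the label $\lambda$, draw a triple $\omega\in\Omega^T_t$ with $\omega(t)=\lambda$, with probability proportional to $w^T_{t,\omega}$, and use it to label the children of $t$.

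We claim that the probability of choosing $T$ and then drawing $\omega$ at $t$ is $w^T_{t,\omega}$. This holds at the root. If it holds at $t^+$, then the probability that $T$ is chosen and $t$ receives the label $\lambda$ is the left-hand side of \eqref{lp:flow}. By that equation, the draw at $t$ is well defined and the claim holds at $t$.

By Lemma \ref{lem:labels}(ii), the labeling is that of a random feasible set $Z$. By the claim and \eqref{lp:z}, the probability that $j\in Z$ is $z_j$. By \eqref{lp:delta}, the probability that monomial $i$ is active at $Z$ is $\delta_i$. Hence $(\delta,z)$ is a convex combination of points of $\Xlu(\cS)$.
\end{proof}

Together with Proposition \ref{prop:bags}, this gives the following.

\begin{cor}
If the incidence graph of a family $\cS$ has a tree decomposition in which the projection of $\Xlu(\cS)$ onto each bag has at most $N$ points, then $\conv(\Xlu(\cS))$ has an extended formulation of size $O((n+m)^{12}N^6)$.
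\end{cor}

We have not tried to optimize the exponents. Some positive power of $N$ is necessary: the Boolean quadric polytope has $m\le n^2$ and $N\le2^n$, and it needs formulations of size $2^{\Omega(n)}$ \cite{fmptw15}.

\section{Conclusions}
The convex hull of a CCMS has an extended formulation of polynomial size whenever its feasible points have polynomially many patterns, in total or locally along a tree. No closure property of the monomials is needed, and the unconstrained set need not be tractable. Several questions remain. Our formulations rest on the random construction in Lemma \ref{lem:cover}, and a deterministic construction would be of interest. The algorithms of Section \ref{sec:alg} allow signed families, but the proof of Theorem \ref{thm:main} does not, and we do not know whether that theorem extends to them. We have also not addressed how to find a decomposition of nearly minimum width. Finally, our formulations use auxiliary variables, so they do not give the description in the original variables that Chen, Dash and G\"unl\"uk \cite{cdg21} ask for.

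\end{document}
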